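# Provability of Non-Termination by Filters Is Undecidable for One Binary Clause

Claude

*Autonomous unpublished manuscript*

Payet and Mesnard prove that a recursive binary clause loops by exhibiting a derivation neutral filter, which exempts some arguments from the subsumption test provided that each of them satisfies a condition. Their algorithms only use conditions of the form "is an instance of $t$", whereas their definition allows any condition closed under renaming. We show that no algorithm can close this gap. Although it is decidable whether the head of one binary clause loops, the existence of a filter proving it is $\Pi^0_1$-complete. The problem becomes $\Sigma^0_2$-complete when the clause may first be unfolded, and $\Sigma^0_3$-complete when the conditions must be decidable. It is undecidable for every class of conditions that contains the finite ones (up to renaming), or those defined by tree automata on linear terms. These lower bounds hold for right-linear clauses with two arguments. In contrast, for conditions closed under instantiation and without unfolding, the problem is solvable in polynomial time, and the original syntactic criterion misses only one special case.

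## 1 Introduction

A termination inference tool returns sufficient conditions for termination. To show that such a condition cannot be weakened, one has to produce looping queries. Payet and Mesnard [15] obtain them in two stages. They compute some binary unfoldings of the program, and then look among them for a clause $H \leftarrow B$ whose body is more general than its head, up to some *neutral* arguments. Neutral arguments are described by a *filter*, which attaches a condition on terms to each of their positions. We call a filter that makes this test succeed a *certificate* for the clause.

The correctness of the test is proved in [15] for arbitrary conditions, from an operational definition of neutrality. The algorithms, however, rely on a syntactic criterion that only yields conditions "is an instance of $t$", and the conclusion of [15] asks for more abstract criteria. Other conditions do prove more loops (Example 2.5 below). Moreover, whether the head of a single binary clause loops is decidable [3]. One could therefore hope for an algorithm that finds a certificate whenever there is one. We show that there is no such algorithm.

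The main contributions are the following.

- **A simulation theorem.** From any counter machine we build *one* binary clause with two arguments which has a certificate exactly when the machine has a safety invariant. The correspondence preserves finiteness and decidability, and it extends to all the unfoldings of the clause (Theorem 3.8).

- **The resulting lower bounds.** The existence of a certificate is classified as follows (Theorems 4.1, 4.2 and 4.5).

| Conditions allowed | For the clause itself | For some unfolding |
|---|---|---|
| any class containing the finite conditions, or the linear regular ones | undecidable | undecidable |
| all conditions | $\Pi^0_1$-complete | $\Sigma^0_2$-complete |
| all decidable conditions | $\Sigma^0_3$-complete | $\Sigma^0_3$-complete |

- **Two decidable cases that locate the difficulty.** For conditions closed under instantiation, the existence of a certificate for a given clause reduces to 2-SAT (Theorem 5.1). If arbitrary conditions may inspect two arguments at a time, then every clause whose head loops has a proof (Proposition 5.2).

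The hard clauses all loop, and for a simple reason. What is undecidable is whether a filter can prove it. A filter examines each argument separately, so it must tolerate any sharing of variables between two arguments. We use this sharing to select the instructions of a machine.

Section 2 fixes the notation. Section 3 presents the simulation, Section 4 the lower bounds and Section 5 the decidable cases. Section 6 draws the consequences for optimality proofs of termination conditions, and Section 7 reviews related works. The longer verifications are collected in Appendix A.

## 2 Preliminaries

### 2.1 Logic Programming

We use the terminology of [1]. The language is effectively given and, as in [15], it has infinitely many constants. It contains the list constructors, a binary function symbol $w$ and two constants $a$ and $b$. Each occurrence of $\_$ stands for a fresh variable. A term is *linear* if no variable occurs twice in it, and a clause is *right-linear* if its body is linear.

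For terms, tuples or atoms, $x \le y$ means that $x$ is more general than $y$. If $u=(u_1,\dots,u_n)$ and $D\subseteq[1,n]$, then $u_D$ is the tuple $(u_i)_{i\in D}$, and $\overline D := [1,n]\setminus D$.

Throughout, a *clause* is a recursive binary clause
$$c \;:=\; H\leftarrow B,\qquad H=p(s_1,\dots,s_n),\qquad B=p(t_1,\dots,t_n).$$
For an atomic query $Q$, we write $c(Q)$ for the resolvent of $Q$ and $c$, when there is one. It is unique up to renaming, and we treat it as such. A query *loops* if $c$ can be applied to it forever. We use the One Step Lifting Lemma of [1].

**Lemma 2.1** *(Lifting) If $Q'\le Q$ and $c(Q)$ exists, then $c(Q')$ exists and $c(Q')\le c(Q)$.*

Both $H$ and the most general query $p(X_1,\dots,X_n)$ have the resolvent $B$. Hence one loops iff the other does. Halting of one binary clause on a linear atomic query is decidable [3], so it is decidable whether $H$ loops.

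### 2.2 The Binary Unfoldings of a Clause

Let $H^{(i)}\leftarrow B^{(i)}$, for $i\in[1,k]$, be variable disjoint variants of $c$. If the equations $B^{(i)}=H^{(i+1)}$, for $i\in[1,k-1]$, have an mgu $\theta$, we set
$$c^k := (H^{(1)}\leftarrow B^{(k)})\theta$$
and denote this clause by $H_k\leftarrow B_k$. The binary unfoldings [8, 2] of the program $\{c\}$ are the clauses $c^k$. The first $max$ iterations performed in [15] produce those with $k\le max$.

The order in which equations are solved does not affect an mgu, up to renaming. Therefore $c^k(Q)$ is the result of $k$ successive applications of $c$ to $Q$, and one exists iff the other does.

### 2.3 Filters

The next two definitions restate Definitions 3.10, 3.12, 3.14 and 3.18 of [15] for one relation symbol. We identify a condition with the set of terms that it accepts.

**Definition 2.2** *(Filter) A* condition *is a set of terms closed under renaming. A* filter *$\Delta$ consists of a* domain *$D\subseteq[1,n]$ and a condition $F_i$ for each $i\in D$. The atom $p(u)$ is* $\Delta$-more general *than $p(v)$ if $u_{\overline D}\le v_{\overline D}$ and $u_i\in F_i$ for every $i\in D$.*

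**Definition 2.3** *(Derivation Neutral) $\Delta$ is* DN *for $c$ if, whenever $c(Q)$ exists and $Q'$ is $\Delta$-more general than $Q$, the resolvent $c(Q')$ exists and is $\Delta$-more general than $c(Q)$.*

The relation "$\Delta$-more general" is unaffected by renaming either atom, so the choice of resolvents is immaterial.

**Definition 2.4** *(Certificate) A* certificate *for $c$ is a filter $\Delta$ that is DN for $c$ and such that $B$ is $\Delta$-more general than $H$.*

Proposition 3.20 of [15] states that $H$ loops if $c$ has a certificate.

**Example 2.5** Let $c:=p(f(a,X))\leftarrow p(f(Y,b))$. All its unfoldings are variants of $c$. The body is not more general than the head, so a certificate has domain $\{1\}$ and accepts $f(Y,b)$. It cannot accept the instance $f(b,b)$, because $p(f(b,b))$ has no resolvent. So no condition "is an instance of $t$" works. The condition "is a variant of $f(Y,b)$" does give a certificate. □

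We consider four classes of conditions.

- $\mathsf{Fin}$ contains the *finite* conditions, which accept finitely many terms up to renaming.
- $\mathsf{LinReg}$ contains the *linear regular* conditions. The *shape* of a term is obtained by replacing all its variables with one new constant. A linear regular condition accepts the linear terms whose shape is recognized by a given finite tree automaton.
- $\mathsf{Dec}$ contains the decidable conditions.
- $\mathsf{All}$ contains all conditions.

For a class $\mathcal K$, let $\mathrm{Cert}(\mathcal K)$ be the set of clauses that have a certificate with all its conditions in $\mathcal K$. Let $\mathrm{Cert}^*(\mathcal K)$ be the set of clauses $c$ such that $c^k\in\mathrm{Cert}(\mathcal K)$ for some $k\geq 1$. A certificate is *finite*, or *decidable*, if all its conditions are.

### 2.4 Counter Machines

A *machine* $M$ has states $1,\dots,g$ with $g\ge2$, counters $1,\dots,d$ over $\mathbb N$, and finitely many instructions $(q,op,i,q')$. State $1$ is initial and state $g$ is the *error* state. An instruction can be executed in state $q$ and leads to state $q'$:

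- if $op=inc$, it increments counter $i$;
- if $op=dec$, it requires counter $i$ to be positive and decrements it;
- if $op=zero$, it requires counter $i$ to be zero.

Some instructions of the form $(q,inc,i,q)$ may be *marked*. For $k\ge1$, the machine $M^{(k)}$ behaves like $M$, except that marked instructions add $k$ instead of $1$. Without marks, $M^{(k)}=M$.

**Definition 2.6** *(Invariant) An* invariant *of $M^{(k)}$ is a set of configurations $(q,n_1,\dots,n_d)$ that contains $(1,0,\dots,0)$, is closed under the steps of $M^{(k)}$, and contains no configuration in the error state.*

Thus an invariant exists iff the error state is unreachable.

We write $\varphi_e$ for the $e$-th partial recursive function and $W_e$ for its domain. Deterministic machines effectively simulate these functions, and two counters suffice for a computation on a fixed input [12]. We also use the following classical facts [18].

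- The sets $A_0:=\{e\mid\varphi_e(e)=0\}$ and $A_1:=\{e\mid\varphi_e(e)=1\}$ are $\Sigma^0_1$-complete. They are *recursively inseparable*: no decidable set contains $A_0$ and avoids $A_1$.
- The set $\{e\mid W_e\neq\mathbb N\}$ is $\Sigma^0_2$-complete.
- The set $\{e\mid W_e\text{ is cofinite}\}$ is $\Sigma^0_3$-complete.

## 3 Filters as Invariants

Our starting point is that a filter cannot forbid two arguments to share a variable.

**Example 3.1** Consider the filter with the condition "is a variable" at both positions. It accepts $p(X,Y)$, and hence also $p(X,X)$. So it is not DN for $p(a,b)\leftarrow p(X,Y)$. This caution is needed for correctness: the body of $p(a,b)\leftarrow p(X,X)$ satisfies the same conditions, and this second clause does not loop. □

We now design a clause in which each way of sharing a variable triggers a different operation. A certificate then has to withstand every sequence of operations.

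### 3.1 Command Systems

**Definition 3.2** *(Command System) A* command system *$R$ consists of pairs of terms $(l_1,r_1),\dots,(l_m,r_m)$, with $m\geq 1$, called* commands*, and a function $\nu:[1,m]\to[1,m]$. For a term $x$, renamed apart from the commands, we set $\rho_j(x):=r_j\theta$ if $x$ and $l_j$ have an mgu $\theta$. Otherwise $\rho_j(x)$ is undefined.*

The function $\nu$ tells which command follows a given one. We write
$$\rho_j^{(k)} := \rho_{\nu^{k-1}(j)}\circ\dots\circ\rho_{\nu(j)}\circ\rho_j$$
for the effect of $k$ commands starting with command $j$.

**Definition 3.3** *($k$-Invariant) A* $k$-invariant *of $R$ is a set $J$ of terms that is closed under renaming, contains the variables, and is such that $\rho_j^{(k)}(x)$ is defined and belongs to $J$ for all $x\in J$ and $j\in[1,m]$.*

### 3.2 The Clause of a Command System

Rename the commands of $R$ apart from each other and from the variables $C,X,Y,Z,V,S_1,\dots,S_m$. Define the *switches*
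$$\sigma_j := w\big([X,Y,Z,S_j],\ [l_j,r_j,S_{\nu(j)},S_j]\big)$$
and the clause
$$c_R \;:=\; p\big([C,X,\sigma_1,\dots,\sigma_m],\ w(V,V)\big)\ \leftarrow\ p\big([a,Y,S_1,\dots,S_m],\ Z\big).$$
This clause is right-linear, and every variable of its body occurs in the first argument of its head.

A *frame* of a term $x$ is a list $[a,x,T_1,\dots,T_m]$ where the $T_i$ are distinct variables that do not occur in $x$. The first argument of the body is a frame of a variable.

**Lemma 3.4** *Let $u=[a,x,T_1,\dots,T_m]$ be a frame.*

1. *$c_R(p(u,T_j))$ exists iff $\rho_j(x)$ is defined. It then has the form $p([a,x',T'_1,\dots,T'_m],\,T'_{\nu(j)})$, where the first argument is a frame of $x'=\rho_j(x)$.*
2. *If $z$ is $w(a,a)$ or a variable other than $T_1,\dots,T_m$, then $c_R(p(u,z))$ exists and is a variant of the body of $c_R$.*

Intuitively, sharing $T_j$ forces $\sigma_j$ to unify with $w(V,V)$. This executes command $j$ and also creates the sharing that selects command $\nu(j)$. So within an unfolding $c_R^k$ the first command determines the following ones. Between two applications of $c_R^k$ the filter forgets the sharing, and any command may come next.

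**Proposition 3.5** *Let $R$ be a command system and $k\ge1$. Then $c_R^k$ exists, and the following holds.*

1. *Every certificate for $c_R^k$ has position $1$ in its domain, and the terms whose frames belong to $F_1$ form a $k$-invariant of $R$.*
2. *If $J$ is a $k$-invariant of $R$, then the filter with domain $\{1,2\}$ given by*
$$F_1:=\{\text{frames of elements of }J\},\qquad F_2:=\{\text{variables}\}\cup\{w(a,a)\}$$
*is a certificate for $c_R^k$.*

*Proof.* Write $c_R=H\leftarrow B$. By Lemma 3.4(2), $c_R(B)$ is a variant of $B$. Hence $c_R^k$ exists, and its body $B_k$, which is the result of $k$ steps from the most general query, is a variant of $B$.

(1) The variable $C$ occurs only once in $c_R$. Its first copy therefore does not occur in the equations that define $c_R^k$, and the first argument of $H_k$ is a list that starts with a variable. The first argument of $B_k$ starts with $a$, so it is not more general. Consequently $1\in D$, and $F_1$ contains the frames of variables.

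Let $u=[a,x,T_1,\dots,T_m]$ be a frame in $F_1$, and let $j\in[1,m]$. We claim that $p(u,T_j)$ is $\Delta$-more general than $H_k$. If $2\in D$, then $F_2$ contains the second argument of $B_k$, hence every variable. If $2\notin D$, it suffices to note that a variable is more general than any term.

Since $c_R^k(H_k)$ exists and $\Delta$ is DN, the resolvent $c_R^k(p(u,T_j))$ exists and its first argument is in $F_1$. By $k$ applications of Lemma 3.4(1), the term $\rho_j^{(k)}(x)$ is defined and this argument is a frame of it.

(2) Both positions are in the domain. So we only have to show that $B_k$ is accepted, which is clear, and that every accepted query $p(u,z)$ has an accepted resolvent. Let $u=[a,x,T_1,\dots,T_m]$ with $x\in J$.

If $z=T_j$ for some $j$, then by Lemma 3.4(1) the resolvent consists of a frame of $\rho_j^{(k)}(x)\in J$ and a variable. Otherwise, by Lemma 3.4(2), the first step with $c_R$ gives a variant of $B$, and so do the remaining $k-1$ steps. □

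**Example 3.6** Take the commands $(\_,a)$, $(b,\_)$ and $(K,K)$, with $\nu$ constantly equal to $3$. The first command forces $a$ into every $k$-invariant, and the second is undefined on $a$. So no unfolding of $c_R$ has a certificate, although $c_R$ loops. □

### 3.3 Counter Machines as Command Systems

Every command must be applicable to every element of a $k$-invariant. Hence an instruction that is not enabled must not cause a unification failure. We arrange for it to return a variable instead.

Let each occurrence of $\star$ stand for a fresh variant of $w(V,V)$. Unifying $\star$ with $w(x,y)$ equates $x$ and $y$, while unifying $\_$ with $w(x,y)$ has no effect on them. Given a machine $M$, let $St_q(x)$ be the list of length $g$ with $x$ in position $q$ and $\_$ elsewhere. Set
$$Zero(x):=[x,\_,\_],\qquad Succ(x,y):=[\_,x,y],$$
$$\overline 0:=Zero(\star),\qquad \overline{n+1}:=Succ(\star,\overline n).$$
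The *code* of a configuration $(q,n_1,\dots,n_d)$ is $[St_q(\star),\overline{n_1},\dots,\overline{n_d}]$.

An instruction $(q,op,i,q')$ becomes the command $(l,O)$, where
$$l:=[St_q(w(\pi,O)),K_1,\dots,K_{i-1},\alpha,K_{i+1},\dots,K_d],$$
$$new:=[St_{q'}(\star),K_1,\dots,K_{i-1},\beta,K_{i+1},\dots,K_d].$$
Here $O,U,K_1,\dots,K_d$ are distinct variables, and $\beta,\alpha,\pi$ are as follows.

| $op$ | $\beta$ | $\alpha$ | $\pi$ |
|---|---|---|---|
| $inc$ | $Succ(\star,K_i)$ | $K_i$ | $new$ |
| $dec$ | $K_i$ | $Succ(w(new,U),K_i)$ | $U$ |
| $zero$ | $Zero(\star)$ | $Zero(w(new,U))$ | $U$ |

The new configuration reaches the output $O$ only if every test finds a $\star$ in the expected place.

**Lemma 3.7** *The command of an instruction maps a variable to a variable. It maps the code of a configuration to the code of its successor if the instruction is enabled, and to a variable otherwise.*

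The system $R_M$ consists of the commands of the instructions of $M$ and of three more commands:

- $wait:=(K,K)$;
- $start:=(\_,\ \text{the code of }(1,0,\dots,0))$;
- $check:=([St_g(w(a,b)),\_,\dots,\_],\ \_)$, where the list has length $d+1$.

The function $\nu$ maps the command of a marked instruction to itself, and every other command to $wait$. We write $c_M$ for $c_{R_M}$. This clause is computable from $M$.

**Theorem 3.8** *Let $M$ be a machine and $k\ge1$. Then $c_M^k$ has a certificate iff $M^{(k)}$ has an invariant. The same holds for finite certificates and finite invariants, and for decidable certificates and decidable invariants.*

*Proof.* The command $wait$ is the identity. By Lemma 3.7 and the choice of $\nu$, the maps $\rho_j^{(k)}$ act on variables and codes as follows.

- For an instruction, a code is sent to the code of its successor in $M^{(k)}$ if the instruction is enabled. In all other cases the result is a variable.
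- For $start$, the result is the initial code.
- For $check$, the result is undefined on the codes of error configurations, where $\star$ meets $w(a,b)$. In all other cases it is a variable.

Hence, if $J$ is a $k$-invariant of $R_M$, the configurations whose codes are in $J$ form an invariant of $M^{(k)}$. Conversely, if $I$ is an invariant of $M^{(k)}$, the variables and the codes of the elements of $I$ form a $k$-invariant of $R_M$. Proposition 3.5 now gives the first equivalence.

Codes and frames can be computed, recognized and decoded, and distinct configurations have codes that are not variants. So all these translations preserve finiteness and decidability. □

The only unification failure exploited here is the clash between $a$ and $b$. The occur check plays no part.

## 4 Lower Bounds

All the hardness results of this section use clauses of the form $c_R$. They therefore hold for right-linear clauses with two arguments, over a fixed finite set of function symbols.

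### 4.1 Finite and Regular Conditions

**Theorem 4.1** *Let $\mathcal K$ be a class of conditions that contains $\mathsf{Fin}$ or contains $\mathsf{LinReg}$. Then $\mathrm{Cert}(\mathcal K)$ and $\mathrm{Cert}^*(\mathcal K)$ are undecidable. Moreover, for clauses in $\mathrm{Cert}(\mathsf{Fin})$, no computable function of the clause bounds the number of terms, up to renaming, needed in a finite certificate.*

*Proof.* Let $M_e$ be a deterministic machine without marks that computes $\varphi_e(e)$. It enters the error state if the result is $1$, and stops in another state if the result is different. By Theorem 3.8:

- if $e\in A_0$, the run of $M_e$ is a finite invariant, so $c_{M_e}\in\mathrm{Cert}(\mathsf{Fin})$;
- if $e\in A_1$, there is no invariant, so $c_{M_e}\notin\mathrm{Cert}^*(\mathsf{All})$.

When $\mathcal K\supseteq\mathsf{Fin}$, both sets of the statement lie between $\mathrm{Cert}(\mathsf{Fin})$ and $\mathrm{Cert}^*(\mathsf{All})$. Deciding either of them would thus separate $A_0$ from $A_1$. The case $\mathcal K\supseteq\mathsf{LinReg}$ requires linear codes and is treated in Appendix A.3.

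Finally, for $e\in A_0$, every certificate for $c_{M_e}$ accepts a frame of the code of each configuration of the run. These configurations are distinct, because the run is deterministic and stops. A computable bound on their number would make $A_0$ decidable. □

### 4.2 Arbitrary Conditions

**Theorem 4.2** *$\mathrm{Cert}(\mathsf{All})$ is $\Pi^0_1$-complete and $\mathrm{Cert}^*(\mathsf{All})$ is $\Sigma^0_2$-complete.*

*Proof.* The upper bounds are proved in Appendix A.4. With $M_e$ as above, $c_{M_e}\in\mathrm{Cert}(\mathsf{All})$ iff $e\notin A_1$, which gives $\Pi^0_1$-hardness.

For $\Sigma^0_2$-hardness we use a mark, so that the depth of unfolding becomes an input of the machine. In its initial state, the machine $M'_e$ has the marked instruction $(1,inc,1,1)$ and the instruction $(1,dec,1,2)$. From state $2$, with $n$ in counter $1$, it deterministically computes $\varphi_e(0),\dots,\varphi_e(n)$, without returning to state $1$. It enters the error state if all these computations halt.

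The machine $(M'_e)^{(k)}$ can leave state $1$ with exactly the values $n=k-1,\,2k-1,\,3k-1,\dots$ So it can reach the error state iff $\{0,\dots,k-1\}\subseteq W_e$. By Theorem 3.8, $c_{M'_e}^k$ has a certificate iff some integer below $k$ is outside $W_e$. Therefore $c_{M'_e}\in\mathrm{Cert}^*(\mathsf{All})$ iff $W_e\ne\mathbb N$. □

**Corollary 4.3**

1. *Every recursively enumerable subset of $\mathrm{Cert}^*(\mathsf{All})$ misses infinitely many clauses of $\mathrm{Cert}(\mathsf{All})$.*
2. *For $c\in\mathrm{Cert}^*(\mathsf{All})$, the least $k$ such that $c^k$ has a certificate is not bounded by any total function of $c$ that is computable with an oracle for the halting problem.*

*Proof.* (1) Otherwise, adding finitely many clauses gives a recursively enumerable set between $\mathrm{Cert}(\mathsf{All})$ and $\mathrm{Cert}^*(\mathsf{All})$. It contains $c_{M_e}$ iff $e\notin A_1$, which is impossible.

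(2) Such a bound would make the $\Sigma^0_2$-complete set $\mathrm{Cert}^*(\mathsf{All})$ decidable with that oracle. □

Item 1 applies to every correct and effectively checkable criterion for the existence of a certificate, even when it is given unlimited time and unlimited unfolding.

**Remark 4.4** The body of $c_R$ resolves to a variant of itself, but Theorem 4.2 does not depend on this. Replace the constant $a$ in the body with $[C]$, and let the first element of a frame be any term $y$ that shares no variable with the other elements. The proof of Lemma 3.4 is unchanged, except that the resolvent now starts with $[y']$ for an instance $y'$ of $y$. Proposition 3.5 follows as before, taking in item 1 the terms that have at least one frame in $F_1$. So Theorem 4.2 also holds for these clauses. Their first list element grows at every step, so no instance of any unfolding passes the plain subsumption test. □

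### 4.3 Decidable Conditions

One would expect a usable condition to be at least decidable. This restriction loses some certificates and makes the existence problem harder.

**Theorem 4.5** *$\mathrm{Cert}(\mathsf{Dec})$ and $\mathrm{Cert}^*(\mathsf{Dec})$ are $\Sigma^0_3$-complete. Moreover, there is a clause that has a certificate while none of its unfoldings has a decidable one.*

The proof relies on the following lemma.

**Lemma 4.6** *From indices of two disjoint recursively enumerable sets $E_0$ and $E_1$, one can compute a machine without marks that has an invariant, and that has a decidable invariant iff some decidable set contains $E_0$ and avoids $E_1$.*

*Proof of Theorem 4.5.* The upper bounds are proved in Appendix A.4. Recursive separability of two disjoint recursively enumerable sets is $\Sigma^0_3$-hard; we recall a proof of this classical fact in Appendix A.5. Lemma 4.6 and Theorem 3.8 reduce it to both problems. For the last claim, apply them to $A_0$ and $A_1$. □

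## 5 Two Decidable Cases

The simulation uses two features of filters. A condition may accept a term without accepting its instances, and no condition sees two arguments. We remove each feature in turn. In both cases we need an elementary property of matching:

$$x_E\le y_E \quad\text{iff}\quad (x_i,x_j)\le(y_i,y_j)\ \text{ for all } i,j\in E. \tag{1}$$

Indeed, the case $i=j$ determines a unique matching substitution on $Var(x_i)$, and the other cases say that these substitutions agree on common variables.

### 5.1 Conditions Closed under Instantiation

Let $t'_1,\dots,t'_n$ be pairwise variable disjoint variants of the body arguments $t_1,\dots,t_n$.

**Theorem 5.1** *The clause $p(s_1,\dots,s_n)\leftarrow p(t_1,\dots,t_n)$ has a certificate with domain $D$ whose conditions are closed under instantiation iff:*

- **(I1)** $t_{\overline D}\le s_{\overline D}$,
- **(I2)** $s_D\le t'_D$,
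- **(I3)** *no variable of $s_D$ occurs in $s_{\overline D}$ or in $t_{\overline D}$.*

*In that case the conditions "is an instance of $t_i$", for $i\in D$, form a certificate. The existence of such a set $D$ is decidable in polynomial time.*

Compare this with requirements (DN1)–(DN4) of [15, Definition 3.35], taking $t_i$ as the term associated with position $i$. Item (I1) is the subsumption test on the remaining positions. Items (I2) and (I3) amount to (DN1)–(DN4), with one exception: two head arguments in $D$ may share a variable. By (I2), such a variable is matched with a common subterm of two variable disjoint terms, hence with a ground term. An example is $p(X,X)\leftarrow p(a,a)$.

Apart from this case, no conditions closed under instantiation, not even undecidable ones, certify more clauses than the criterion of [15].

### 5.2 Conditions on Pairs of Arguments

A *pairwise filter* gives, for all $i,j\in[1,n]$, a set $F_{ij}$ of pairs of terms that is closed under renaming. It *accepts* $p(u)$ if $(u_i,u_j)\in F_{ij}$ for all $i$ and $j$.

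**Proposition 5.2** *The head of a clause $c=H\leftarrow B$ loops iff some pairwise filter accepts $B$ and is such that every accepted query has an accepted resolvent.*

*Proof.* Such a filter shows that $B$ loops, hence so does $H$.

Conversely, suppose that $H$ loops. Let $Q_0$ be the most general query and $Q_{k+1}:=c(Q_k)$. Then $Q_1$ is a variant of $B$. As $Q_0\le Q_1$, Lemma 2.1 gives $Q_k\le Q_{k+1}$ for all $k$.

Let $F_{ij}$ contain the pairs that are more general than the pair of $i$-th and $j$-th arguments of some $Q_k$. By (1), and since the $Q_k$ form a chain, a query $Q$ is accepted iff $Q\le Q_k$ for some $k$. In that case $c(Q)$ exists and $c(Q)\le Q_{k+1}$, by Lemma 2.1. □

For $n=1$, a pairwise filter is an ordinary filter. So a clause with one argument has a certificate iff its head loops, which is decidable. The arity two in Theorem 4.2 is therefore optimal.

## 6 An Application: Limits of Optimality Proofs

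Recall from [15] that a *mode* is a set of positions, and that it denotes the queries that are ground at these positions. A mode is *terminating* if all its queries terminate, and *looping* otherwise. A set of terminating modes is *optimal* if every mode that includes none of them is looping.

**Proposition 6.1** *For every command system $R$, the set $\{\{1\}\}$ is an optimal set of terminating modes for the program $\{c_R\}$.*

*Proof.* The first argument of the body is linear. It has fewer symbols than the first argument of the head, and all its variables occur there. So a ground first argument remains ground and shrinks at each step.

By Lemma 3.4(2), the query $p([a,Y,S_1,\dots,S_m],w(a,a))$ loops. Hence the modes $\varnothing$ and $\{2\}$ are looping. □

Suppose that the method of [15] is extended to a class $\mathcal K$ of conditions, with no bound on the unfoldings. To prove this optimality, it needs an unfolding $c_R^k$ with a certificate $\Delta$, since each of its looping pairs ends with such a clause. It succeeds if, in addition, some query with a ground second argument is $\Delta$-more general than $H_k$. The certificates of Proposition 3.5(2) have this additional property, because they accept $w(a,a)$. The reductions of Section 4 therefore give the following.

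**Corollary 6.2** *For the one-clause programs $\{c_R\}$, the termination condition "the first argument is ground" is always optimal. Whether the extended method can prove its optimality is undecidable if $\mathcal K$ contains $\mathsf{Fin}$ or $\mathsf{LinReg}$. This question is $\Sigma^0_2$-hard for $\mathsf{All}$ and $\Sigma^0_3$-hard for $\mathsf{Dec}$.*

## 7 Related Works

After [15], Payet and Mesnard extended neutral arguments to constraint logic programs [16, 17]. There, a filter is described by a constraint, and neutrality of a *given* filter is characterized by logical formulas or syntactic requirements, under assumptions on the constraint domain. Such filters are closed under instantiation. Theorem 5.1 is close to these characterizations, and its sufficiency proof is that of [15, Lemmas B.7 and B.9]. Our lower bounds concern the other conditions admitted by the original definition. We know of no earlier lower bound on the existence of such certificates.

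One binary clause is known to be computationally powerful. Devienne, Lebègue and Routier [4] proved that its halting problem is undecidable, using a non-linear query that is part of the input. That result does not yield ours. The existence of a certificate involves no input query, and the property that a certificate establishes lies in the decidable case of [3]. The idea of representing a truth value by the equality of two terms, which underlies our term $\star$, is due to Dwork, Kanellakis and Mitchell [5]. Mairson [10] simulates machines by unification in a related way.

Whether an invariant exists in a given abstract domain is known as the Monniaux problem. It is undecidable for polyhedral invariants [13, 14] and for semilinear invariants of affine programs [7]. The proof of Theorem 4.1 follows a pattern from this literature, in which a halting run provides a simple invariant. In those works, safety is itself undecidable for the programs considered. Here the property is decidable, and all the difficulty comes from the requirement that arguments be described separately.

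A certificate with full domain is a recurrent set [9, 11] that is a Cartesian product. Unrestricted recurrent sets are complete for non-termination, and Proposition 5.2 adds that, for the head of one clause, constraints on pairs suffice. Endrullis and Zantema [6] use tree automata to describe non-terminating sets of terms in rewriting. Their automata read whole terms, so Theorem 4.1 does not apply to their method.

## 8 Conclusion

We have shown that finding a filter which proves that one binary clause loops is as hard as finding an invariant of an arbitrary counter machine. Among conditions closed under instantiation, the criterion of Payet and Mesnard certifies every clause that can be certified, up to one special case. Once finite or linear regular conditions are admitted, the existence of a certificate is undecidable, with or without unfolding.

The lower bounds concern a clause as it is written, together with its binary unfoldings. They do not cover methods that regroup its arguments or instantiate it first. Some questions remain. Is the problem still undecidable when arbitrary instances of the unfoldings may be used? Is it decidable for clauses with a linear head? What happens for tree automata that read shapes without requiring linearity?

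## References

[1] K. R. Apt. *From Logic Programming to Prolog*. Prentice Hall, 1997.

[2] M. Codish and C. Taboch. A semantic basis for the termination analysis of logic programs. *Journal of Logic Programming* 41(1), 1999.

[3] P. Devienne. Weighted graphs: a tool for studying the halting problem and time complexity in term rewriting systems and logic programming. *Theoretical Computer Science* 75, 1990.

[4] P. Devienne, P. Lebègue and J.-C. Routier. Halting problem of one binary Horn clause is undecidable. *STACS*, 1993.

[5] C. Dwork, P. Kanellakis and J. Mitchell. On the sequential nature of unification. *Journal of Logic Programming* 1(1), 1984.

[6] J. Endrullis and H. Zantema. Proving non-termination by finite automata. *RTA*, 2015.

[7] N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly and J. Worrell. On the Monniaux problem in abstract interpretation. *SAS*, 2019. arXiv:1907.08257.

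[8] M. Gabbrielli and R. Giacobazzi. Goal independency and call patterns in the analysis of logic programs. *ACM SAC*, 1994.

[9] A. Gupta, T. Henzinger, R. Majumdar, A. Rybalchenko and R.-G. Xu. Proving non-termination. *POPL*, 2008.

[10] H. Mairson. Deciding ML typability is complete for deterministic exponential time. *POPL*, 1990.

[11] F. Mesnard and É. Payet. A second-order formulation of non-termination. arXiv:1412.3271, 2014.

[12] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice Hall, 1967.

[13] D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. *Acta Informatica* 56, 2019. arXiv:1709.04382.

[14] D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

[15] É. Payet and F. Mesnard. Non-termination inference of logic programs. arXiv:cs/0406041, 2004. Statement numbers refer to this version.

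[16] É. Payet and F. Mesnard. An improved non-termination criterion for binary constraint logic programs. arXiv:cs/0508106, 2005.

[17] É. Payet and F. Mesnard. A non-termination criterion for binary constraint logic programs. *Theory and Practice of Logic Programming* 9(2), 2009. arXiv:0807.3451.

[18] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

## A Proofs

### A.1 Proof of Lemma 3.4

Rename $c_R$ apart from the query $p(u,z)$. Unifying the query with the head amounts to solving
$$C=a,\qquad X=x,\qquad T_i=\sigma_i\ \ (i\in[1,m]),\qquad z=w(V,V).$$
None of the variables $C,X,V,T_1,\dots,T_m$ occurs in the body. So their bindings can be discarded once they have been eliminated from the other equations.

(1) Let $z=T_j$. The variables $C$ and $T_i$, for $i\neq j$, occur only once in the system, and we discard their equations. Eliminating $T_j$ leaves $\sigma_j=w(V,V)$. Eliminating $V$ then leaves
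$$X=x,\qquad [X,Y,Z,S_j]=[l_j,r_j,S_{\nu(j)},S_j].$$
After eliminating $X$, the system is
$$x=l_j,\qquad Y=r_j,\qquad Z=S_{\nu(j)}.$$
The variables $Y,Z,S_1,\dots,S_m$ do not occur in $x$, $l_j$ or $r_j$. So the system is solvable iff $x$ and $l_j$ unify. Let $\theta$ be an mgu of these two terms that involves only their variables. The resolvent is $p([a,r_j\theta,S_1,\dots,S_m],S_{\nu(j)})$, and no $S_i$ occurs in $r_j\theta$.

(2) Now $C$ and all the $T_i$ occur only once. After discarding their equations, and then that of $X$, only $z=w(V,V)$ remains. It is solved by binding $V$ to $a$ or by binding the variable $z$. No variable of the body is bound. □

### A.2 Proof of Lemma 3.7

A variable is unified with $l$ by binding it to $l$, which leaves $O$ unbound.

Now unify $l$ with the code of $(q_0,n_1,\dots,n_d)$. Decompose the lists, which have equal lengths in corresponding places. Discard each equation of which one side is an anonymous variable, since that variable occurs nowhere else. An equation $\star=w(x,y)$ reduces to $x=y$. The remaining equations are the following.

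- $K_h=\overline{n_h}$ for $h\ne i$.
- $K_i=\overline{n_i}$ if $op=inc$, and $K_i=\overline{n_i-1}$ if $op=dec$ and $n_i>0$.
- $U=new$, present iff $op=dec$ and $n_i>0$, or $op=zero$ and $n_i=0$.
- $O=\pi$, present iff $q_0=q$.

No $K_h$ occurs in the code, and neither $U$ nor $O$ occurs in the code or in $new$. So the system is solved by successive substitution.

If the instruction is enabled, $O$ receives the term $new$ with the $K_h$ replaced by their values. This is the code of the successor. If $q_0\neq q$, then $O$ is unbound. If $q_0=q$ but the test on the counter fails, then $O$ is bound to the unbound variable $U$. □

### A.3 Proof of Theorem 4.1 for Linear Regular Conditions

Choose $M_e$ with two counters, and let it empty both counters before entering the error state. We build a different command system for it.

Let $\Gamma$ consist of the states and of two letters $\mathtt s$ and $\mathtt z$. For a word $v$ over $\Gamma$ and a term $x$, define the term $v\langle x\rangle$ as follows. For the empty word it is $x$. For a letter $\gamma$, the term $(\gamma v)\langle x\rangle$ is the list of length $|\Gamma|$ with $v\langle x\rangle$ in the position of $\gamma$ and $\_$ elsewhere.

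We use two kinds of *threads*.

- A *live* thread is $q\mathtt s^n\mathtt z\langle a\rangle$ for counter $1$, and $q\mathtt s^n\mathtt z\langle b\rangle$ for counter $2$.
- A *dead* thread is $v\langle\_\rangle$, where $v$ is a prefix of some word $q\mathtt s^n\mathtt z$.

The code of $(q,n_1,n_2)$ is now the linear term $[\,q\mathtt s^{n_1}\mathtt z\langle a\rangle,\ q\mathtt s^{n_2}\mathtt z\langle b\rangle\,]$. An instruction $(q,op,i,q')$ becomes the command
$$\big([u_1\langle K_1\rangle,u_2\langle K_2\rangle],\ \ [v_1\langle K_1\rangle,v_2\langle K_2\rangle]\big).$$
The pair $(u_i,v_i)$ is $(q,q'\mathtt s)$ for $inc$, $(q\mathtt s,q')$ for $dec$, and $(q\mathtt z,q'\mathtt z)$ for $zero$. For the other counter the pair is $(q,q')$. The commands $wait$ and $start$ and the function $\nu$ are defined as before, and
$$check:=\big([g\mathtt z\langle K\rangle,\ g\mathtt z\langle K\rangle],\ \_\big).$$

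On a linear pair of threads, an instruction acts on each thread separately. Consider the unification of a thread $y\langle x\rangle$ with a pattern $u\langle K\rangle$, where $v\langle K\rangle$ is the corresponding output.

- If $y=uy'$, the result is the thread $vy'\langle x\rangle$. It is live iff the original thread is live.
- If $y$ and $u$ differ at some letter, each continuation meets an anonymous variable. The result is the dead thread $v\langle\_\rangle$.
- If $y$ is a proper prefix of $u$, then $y$ does not end in $\mathtt z$, so $x$ is a variable. The result is again $v\langle\_\rangle$.

Thus an instruction maps a code to the code of its successor if it is enabled, and otherwise to a pair with a dead thread. It maps variables, and pairs with a dead thread, to pairs with a dead thread. All these results are linear.

In $check$, each occurrence of $K$ is matched with a constant if its thread is live with word $g\mathtt z$, and is otherwise unconstrained. So among the terms above, $check$ is undefined exactly on the code of $(g,0,0)$.

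If $e\in A_1$, every $k$-invariant would contain this code, so there is none. If $e\in A_0$, let $J$ consist of the variables, the linear pairs of threads with at least one dead thread, and the codes of the finitely many reachable configurations. Then $J$ is a $1$-invariant.

The shapes of threads form regular tree languages, and linear terms with the same shape are variants. Hence $J$ is linear regular, and so are the conditions of Proposition 3.5(2). The clause of this command system is therefore in $\mathrm{Cert}(\mathsf{LinReg})$ if $e\in A_0$, and outside $\mathrm{Cert}^*(\mathsf{All})$ if $e\in A_1$. Recursive inseparability concludes the proof. □

### A.4 Upper Bounds in Theorems 4.2 and 4.5

Fix $c$ and a domain $D$ with $t_{\overline D}\le s_{\overline D}$; no other domain can carry a certificate. Let $\Delta^\circ$ be the filter with domain $D$ and with the least conditions $F^\circ_i$ such that:

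- $t_i\in F^\circ_i$ for $i\in D$;
- if $Q'$ is $\Delta^\circ$-more general than $Q$, and both $c(Q)$ and $c(Q')$ exist, then the $i$-th argument of $c(Q')$ is in $F_i^\circ$ for $i\in D$.

These rules, like closure under renaming, are effective and have finitely many premises. So the sets $F_i^\circ$ are recursively enumerable, uniformly in $c$ and $D$. Every certificate with domain $D$ obeys the rules, and hence satisfies $F_i\supseteq F_i^\circ$.

Call a pair $(Q,Q')$ *bad* if the following three properties hold:

- $c(Q)$ exists;
- $Q'$ is $\Delta^\circ$-more general than $Q$;
- either $c(Q')$ does not exist, or its tuple of arguments in $\overline D$ is not more general than that of $c(Q)$.

A bad pair refutes neutrality for every filter with domain $D$ whose conditions contain the $F_i^\circ$. If there is no bad pair, $\Delta^\circ$ is a certificate. So $c$ has no certificate iff each of the finitely many candidate domains has a bad pair. This property is recursively enumerable. Hence $\mathrm{Cert}(\mathsf{All})$ is in $\Pi^0_1$, and quantifying over $k$ puts $\mathrm{Cert}^*(\mathsf{All})$ in $\Sigma^0_2$.

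For decidable conditions, quantify existentially over $k$ (if unfolding is allowed), over $D$, and over programs for the conditions. Totality of these programs is a $\Pi^0_2$ property. Given totality, closure under renaming and the requirements of Definition 2.4 are expressible by a $\Pi^0_1$ formula. So both problems are in $\Sigma^0_3$. □

### A.5 Proof of Lemma 4.6 and Hardness of Separability

For $h\in\{0,1\}$, let $P_h$ be a deterministic counter program with the following behavior. Started with $n$ in counter $1$ and zero elsewhere, it reaches its exit state iff $n\in E_h$, and it then leaves the counters as it found them. Add a last counter, the *clock*, and insert an increment of the clock after each instruction of $P_h$. Use disjoint states for $P_0$ and $P_1$.

The machine works in four stages.

1. In its initial state, it increments counter $1$ any number of times. It then enters $P_0$ through a zero test on the clock.
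2. It runs $P_0$, whose exit state we call $q$.
3. In state $q$, it decrements the clock. It then enters $P_1$ through a zero test on the clock.
4. It runs $P_1$, whose exit state is the error state.

Since $E_0\cap E_1=\varnothing$, the error state is unreachable, so an invariant exists. For any invariant $I$, the set $\{n\mid(q,n,0,\dots,0)\in I\}$ contains $E_0$ and avoids $E_1$. It is decidable if $I$ is.

Conversely, let $E$ be a decidable set that contains $E_0$ and avoids $E_1$. Let $I$ consist of:

- the configurations $(1,n,0,\dots,0)$;
- the configurations of the runs of $P_0$, on all inputs;
- the configurations $(q,n,0,\dots,0,t)$ with $n\in E$ and $t\in\mathbb N$;
- the configurations of the runs of $P_1$, on inputs in $E$.

This set is closed under steps because $E_0\subseteq E$. It avoids the error state because $E\cap E_1=\varnothing$.

It is also decidable. A configuration with clock $t$ and first counter $n_1$ can occur in a run of $P_h$ only within the first $2t+1$ steps, hence only for an input at most $n_1+2t+1$. So finitely many bounded simulations settle membership. This proves Lemma 4.6. □

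It remains to recall why recursive separability is $\Sigma^0_3$-hard. Given $e$, consider the numbers $x$ that encode a pair $(i,n)$ with $i\le n$. Suppose that $\varphi_i(x)$ halts after exactly $s$ steps and that $n$ has not been enumerated in $W_e$ within $s$ steps. Then put $x$ in $E_0$ if $\varphi_i(x)=0$, and in $E_1$ otherwise. The two sets are disjoint and recursively enumerable, uniformly in $e$.

If $W_e$ is cofinite, all but finitely many of these pairs have $n\in W_e$. For them, membership in $E_0$ is settled once $n$ has been enumerated. So $E_0$ is decidable, and it separates the two sets.

If $W_e$ is not cofinite, suppose that $\varphi_i$ is the characteristic function of a set that contains $E_0$ and avoids $E_1$. Choose $n\ge i$ outside $W_e$, and let $x$ encode $(i,n)$. Then $x\in E_0$ if $\varphi_i(x)=0$, and $x\in E_1$ if $\varphi_i(x)=1$. Both cases are contradictory. Hence the sets are recursively separable iff $W_e$ is cofinite. □

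### A.6 Proof of Theorem 5.1

*Necessity.* Item (I1) is part of the definition of a certificate.

Let $\gamma$ map the variables of $H$ to distinct constants that do not occur in $c$. Obtain the tuple $y_D$ from $t'_D$ by replacing its variables with further distinct new constants. Each $y_i$ is an instance of $t_i\in F_i$, so $y_i\in F_i$.

Let $Q'$ be the ground atom with arguments $y_D$ at the positions of $D$, and $s_{\overline D}\gamma$ elsewhere. It is $\Delta$-more general than $H\gamma$, which has a resolvent. So $Q'$ has a resolvent too, that is, $Q'=H\delta$ for some $\delta$ with domain $Var(H)$. Then $s_D\delta=y_D$, and turning the new constants back into variables gives (I2).

Let $X$ be a variable of $s_D$. The term $X\delta$ occurs in $y_D$, so it is ground and different from $X\gamma$. As $s_{\overline D}\delta=s_{\overline D}\gamma$, the variable $X$ does not occur in $s_{\overline D}$. The two resolvents are $B\delta$ and $B\gamma$, and neutrality gives $t_{\overline D}\delta\le t_{\overline D}\gamma$. So $X$ does not occur in $t_{\overline D}$ either. This proves (I3).

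*Sufficiency.* Let $F_i$ be the set of instances of $t_i$. By (I1), $B$ is $\Delta$-more general than $H$.

Let $Q=p(v)$ unify with $H$, with mgu $\theta$, and let $Q'=p(u)$ be $\Delta$-more general than $Q$. We may assume that $Q$, $Q'$ and $c$ are pairwise variable disjoint. Choose $\eta$, acting only on variables of $Q'$, with $u_{\overline D}\eta=v_{\overline D}$. Since the $t'_i$ are variable disjoint, $t'_D\le u_D$. By (I2), there is a substitution $\delta$, acting only on variables of $s_D$, with $s_D\delta=u_D$.

Set $\mu:=\delta\eta\theta$. For $i\in D$ we have $s_i\delta=u_i=u_i\delta$, hence $s_i\mu=u_i\mu$. For $j\notin D$, (I3) gives
$$s_j\mu=s_j\theta=v_j\theta=u_j\mu\qquad\text{and}\qquad t_j\mu=t_j\theta.$$
So $Q'$ and $H$ have an mgu $\theta'$, and $t_{\overline D}\theta'\le t_{\overline D}\mu=t_{\overline D}\theta$. Moreover $t_i\theta'\in F_i$ for $i\in D$. Thus $c(Q')$ is $\Delta$-more general than $c(Q)$.

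*Complexity.* Let the Boolean variable $d_i$ mean $i\in D$. By (1), items (I1)–(I3) are equivalent to the conjunction, over all $i,j\in[1,n]$, of the following constraints:

- $d_i\vee d_j$, if $(t_i,t_j)\not\le(s_i,s_j)$;
- $\neg d_i\vee\neg d_j$, if $(s_i,s_j)\not\le(t'_i,t'_j)$;
- $\neg d_i\vee d_j$, if $s_i$ shares a variable with $s_j$ or with $t_j$.

This is an instance of 2-SAT, and it can be built and solved in polynomial time. □
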